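# A Dimension Obstruction to Kriging on All Designs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Kriging formula of Bay and Gauthier converges outside a null set which depends on the observation set and on an auxiliary measure. We ask whether one null set can serve for all choices. Consider a continuous centered Gaussian process with strictly positive definite covariance on a compact metric space. We prove that the points where the Kriging predictor of almost every path stays bounded over all finite designs form a set of topological dimension at most two. The dimension is at most one under a weak entropy condition, satisfied by every Hölder continuous covariance on a cube, and this bound is attained. Hence, on a cube of dimension at least three, and on the square under the entropy condition, almost every path admits a dense design sequence and a measure for which Kriging diverges. The Brownian sheet serves as an illustration.

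*Keywords:* Kriging, Gaussian process regression, reproducing kernel Hilbert space (RKHS), Karhunen-Loève expansion, topological dimension, local time, Brownian sheet

## 1. Introduction

A Kriging predictor is a conditional expectation, but it is also an explicit interpolation rule which can be applied to any path and any design. We first fix the notation needed to compare these two points of view.

Throughout, $\mathcal X$ is a compact metric space and $(Y_x)_{x\in\mathcal X}$ is a centered Gaussian process with continuous paths. Its covariance $K$ is *strictly positive definite*: the matrix $\mathbf K_S=(K(s,s'))_{s,s'\in S}$ is invertible for every finite set $S$, called a design. The Kriging interpolant of $y\in C(\mathcal X)$ is

$$I_Sy(x)=\mathbf k_S(x)^T\mathbf K_S^{-1}y_{|S},\qquad \mathbf k_S(x)=(K(x,s))_{s\in S},$$

so that $I_SY(x)=\mathbb E(Y_x\mid Y_s,\ s\in S)$.

Bay and Gauthier [1] replace $S$ by an arbitrary closed set. They choose a measure $\mu$ with this support, diagonalize the covariance operator in $L^2(\mu)$, and write the predictor with the regularized eigenfunctions:

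$$\sum_n\phi_n(x)\int\phi_n(s)Y_s\,\mu(ds).\tag{1}$$

For each $\mu$, the series converges uniformly with probability one, and two measures with the same support give almost surely the same sum [1, theorem 2.2]. But the null set depends on $\mu$. This matters when observations are retained, ordered or weighted after their values have been seen. The basic question is whether

$$\sup_{S\text{ finite}}|I_SY(x)|<+\infty\quad\text{almost surely}.\tag{2}$$

Earlier work on stability mostly concerns arbitrary continuous data. Yakowitz and Szidarovszky [2] claimed consistency for all continuous functions under a spectral assumption. Vazquez and Bect [3] showed that this amounts to a bound on Lebesgue constants. Such bounds are known for particular kernels and quasi-uniform designs [4, 5], and LaGatta [6] studies continuity in the data for a fixed observation set. Large Lebesgue constants produce some bad continuous function, but do not decide (2). The closest question is Problem 2 of [3], which asks for the class of functions for which Kriging is consistent along *all* design sequences. The martingale argument given there for Gaussian paths treats one sequence at a time.

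We show that the topological dimension is an obstruction to (2), with no assumption of stationarity, differentiability or local nondeterminism. The result recalls Mairhuber's theorem on Haar spaces [7] and Dudley's theorem on planar lower layers [8]. Section 2 contains the statements and their proofs, and section 3 treats the Brownian sheet. Three auxiliary results are proved in the appendices.

## 2. Main results

Let $\mathcal H$ be the RKHS of $K$, with norm $\|\cdot\|$. Write $K_x=K(x,\cdot)$, and let $\mathcal H_0$ be the linear span of these functions. The canonical metric $d(x,x')=\|K_x-K_{x'}\|$ induces the topology of $\mathcal X$. Let $\mathcal N(r)$ be the least number of $d$-balls of radius $r$ covering $\mathcal X$. The entropy condition is

$$\log\mathcal N(r)=O(r^{-\gamma})\quad\text{as }r\to0,\ \text{for some }0<\gamma<1/10.\tag{E}$$

Call a point $x$ *stable* if (2) holds. We write $\dim$ for the topological (covering) dimension.

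**Theorem 2.1 (*Dimension of the stable set*)**

*The set $G$ of stable points is a countable union of closed sets, and*

1. *$\dim G\le2$;*
2. *$\dim G\le1$ if (E) holds.*

*At each point $x\notin G$, the supremum in (2) is almost surely infinite.*

**Theorem 2.2 (*Divergence*)**

*Let $\mathcal X=[0,1]^q$. Suppose that $q\ge3$, or that $q=2$ and (E) holds. Let $D\subset\mathcal X$ be countable and dense. For almost every path of $Y$, there exist an enumeration $s_1,s_2,\dots$ of $D$, a probability measure $\mu$ with full support and a dense $G_\delta$ set, at every point $x$ of which both the sequence $I_{\{s_1,\dots,s_n\}}Y(x)$ and the partial sums of (1) are unbounded.*

Thus the quantifiers "for every $\mu$" and "almost surely" in [1] cannot be exchanged. Likewise, under these hypotheses, the class in Problem 2 of [3] has probability zero.

**Remark 1 :** On a cube, (E) holds as soon as $d(x,x')\le C\big(\log(e+1/|x-x'|)\big)^{-b}$ for some $b>10$. This includes every covariance which is Hölder continuous of any order. We do not settle dimension two without (E). The bound one is attained (see section 3). □

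We use the following standard facts.

- The supremum of the absolute values of a countable centered Gaussian family is either almost surely infinite or integrable [9].
- If (E) holds and $X$ is a continuous centered Gaussian process with covariance at most $K$ in the positive definite order, then Dudley's entropy bound and Gaussian concentration [9] give
$$\mathbb E\sup_{x\ne x'}\frac{|X_x-X_{x'}|}{d(x,x')^{1-\gamma/2}}\le C,\qquad \big(\mathbb E\|X\|_\infty^2\big)^{1/2}\le C\sup_x\big(\mathbb EX_x^2\big)^{(1-\gamma/2)/2}.\tag{3}$$
- In a separable metric space, a countable union of closed sets of dimension at most $m$ has dimension at most $m$ (the sum theorem [10]).
- A continuous surjection between compact metric spaces has a Borel section [11].

### 2.1. A transformation which preserves signs and local times

By continuity, the supremum in (2) may be restricted to designs in a countable dense set. Hence $G$ is the union of the sets $\{x:\mathbb E\sup_S|I_SY(x)|\le n\}$, which are closed by Fatou's lemma. Outside $G$, the supremum is almost surely infinite. Only the dimension bounds of theorem 2.1 remain.

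Suppose that $\dim G\ge m$. By the sum theorem, $G$ contains a compact set of dimension at least $m$ on which $K_{x_0}>0$ for one of its points $x_0$. Restrict $Y$ to this set and divide it by $K_{x_0}$. Kriging commutes with this division, and (E) is preserved. We may therefore assume in sections 2.1–2.3 that

$$\dim\mathcal X\ge m,\qquad\text{every point is stable},\qquad 1\in\mathcal H_0.\tag{4}$$

We shall reach a contradiction for $m=3$, and for $m=2$ under (E).

For $h=\sum c_iK_{x_i}\in\mathcal H_0$ and $y\in C(\mathcal X)$, put $\langle h,y\rangle=\sum c_iy(x_i)$. This extends the inner product of $\mathcal H$, on which $I_S$ is an orthogonal projection. Define

$$M_h(y)=\sup_S|\langle I_Sh,y\rangle|=\sup_S|\langle h,I_Sy\rangle|.$$

Then $|\langle h,y\rangle|\le M_h(y)$, and $M_h(Y)$ is almost surely finite by (4).

Fix $h\in\mathcal H_0$. For $\xi\in C(\mathcal X)$ and a design $S$, let $v^S(\xi)$ be the projection of $h$ onto the closed convex cone

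$$\{u\in\mathcal H:\ u\xi\ge0\text{ on }\mathcal X,\ u_{|S}=0\}.$$

Write $v=v^\emptyset$ and $w=h-v$. Such projections are the constrained Kriging modes of [12]. For $s>0$, set

$$T_s\xi=\xi+s\,v(\xi).$$

The idea of the proof is as follows. When $\xi$ is a small Gaussian perturbation of $h$, the map $T_s$ resembles multiplication by $1+s$, which divides the local time at zero by $1+s$. Stability, however, forces $T_s$ to preserve this local time exactly.

We first need three lemmas. The second part of the first one is an elementary change of variables for anticipating shifts, in the spirit of [13].

**Lemma 2.1**

*(i) If $\xi=h+u+\tau y$ with $u\in\mathcal H$ and $\tau>0$, then $\|w(\xi)\|\le\|u\|+\sqrt{\tau M_h(y)}$.*

*(ii) Let $\zeta=\bar\zeta+\rho Y$, where $\bar\zeta\in C(\mathcal X)$ and $\rho>0$. Let $Q_S$ be the law of $\zeta-I_S\zeta$, and put*

$$W(\xi)=\exp\Big(-\frac{2s}{\rho^2}M_h(\xi-\bar\zeta)-\frac{s^2\|h\|^2}{2\rho^2}\Big).$$

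*For every design $S$, possibly empty, and every Borel function $F\ge0$,*

$$\int F\big(\xi+sv^S(\xi)\big)W(\xi)\,Q_S(d\xi)\le\int F\,dQ_S.\tag{5}$$

**Proof:** Let $D_n$ be increasing finite sets with dense union. Define $v_n$ like $v^S$, but impose $u\xi\ge0$ only on $D_n$. These cones decrease to the original one, so $v_n\to v^S$ in $\mathcal H$. The optimality conditions give

$$h-v_n=-\sum_{x\in D_n}c_x\xi(x)K_x+\sum_{x\in S}c'_xK_x,\qquad c_x\ge0,\quad c_x\xi(x)v_n(x)=0.$$

Thus $h-v_n$ is a combination of kernel sections at points where $v_n$ vanishes. It follows that $w_n:=h-v_n$ equals $I_{S'}h$ for some design $S'$.

If $S$ is empty, we also have $\langle w_n,\xi\rangle\le0$. Therefore

$$\|w_n\|^2=\langle w_n,h\rangle\le\langle w_n,h-\xi\rangle\le\|w_n\|\|u\|+\tau M_h(y),$$

which proves (i).

Under $Q_S$, almost surely $\xi$ has no zero in $D_n\setminus S$. Partition the paths according to their signs on this set. On each cell, $v_n$ is constant, and translation by $sv_n$ maps the cell into itself. Moreover, $v_n$ vanishes on $S$. It thus belongs to the Cameron-Martin space of $Q_S$, and $\langle v_n,I_S\bar\zeta\rangle=0$. Apply the Cameron-Martin formula on each cell and add the results:

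$$\int F\,dQ_S\ge\int F(\xi+sv_n)\exp\Big(-\frac{s\langle v_n,\xi-\bar\zeta\rangle}{\rho^2}-\frac{s^2\|v_n\|^2}{2\rho^2}\Big)Q_S(d\xi).$$

The exponential is at least $W(\xi)$. Letting $n\to\infty$ proves (5) for bounded continuous $F\ge0$, and hence for Borel $F\ge0$. ■

Call a finite measure $\nu$ on $\mathcal X$ *admissible* if $\iint d(x,x')^{-1}\nu(dx)\nu(dx')<\infty$. The local time at zero is

$$L(\xi,\nu)=\lim_{\delta\to0}\frac{\nu\{|\xi|<\delta\}}{2\delta}.$$

We set it equal to $0$ if there is no finite limit.

**Lemma 2.2**

*Let $\zeta=\bar\zeta+\rho Y$ be as in lemma 2.1, and let $\nu$ be admissible. Then $L(T_s\zeta,\nu)=L(\zeta,\nu)$ almost surely.*

**Proof:** Write $L(\xi)=L(\xi,\nu)$. For a $k$-tuple $S$ of distinct points, let $p_S$ be the density of $\zeta_{|S}$, and define

$$\Pi(d\xi,dS)=p_S(0)\,Q_S(d\xi)\,\nu^{\otimes k}(dS).$$

Appendix B provides a Borel set $\Omega_0$ with $\mathbb P(\zeta\in\Omega_0)=1$, on which the limit defining $L$ exists. It also provides, for $\xi\in\Omega_0$, a non-atomic measure $\ell_\xi$ of mass $L(\xi)$ carried by $\overline{\{\xi>0\}}\cap\overline{\{\xi<0\}}$. For all $k\ge1$, they satisfy

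$$\mathbb P(\zeta\in d\xi)\,\ell_\xi^{\otimes k}(dS)\le\Pi(d\xi,dS),\tag{6}$$

$$\int F(\xi)\,d\Pi\le\mathbb E\big[F(\zeta)L(\zeta)^k\big]\quad\text{if }F\ge0\text{ vanishes outside }\Omega_0.\tag{7}$$

Every continuous $u$ with $u\xi\ge0$ vanishes on the support of $\ell_\xi$. Thus $v^S(\xi)=v(\xi)$ for $\ell_\xi^{\otimes k}$-almost every $S$. Take $F=\mathbf 1_{\Omega_0}(L+a)^{-k}$ with $a>0$. Using (6), (5) and (7) in this order, we get

$$\mathbb E\big[F(T_s\zeta)W(\zeta)L(\zeta)^k\big]\le\int F\,d\Pi\le1.$$

By stability, $W(\zeta)>0$ almost surely. Hence (5) with $S=\emptyset$ shows that $T_s\zeta\in\Omega_0$ almost surely. We obtain

$$\mathbb E\Big[W(\zeta)\Big(\frac{L(\zeta)}{L(T_s\zeta)+a}\Big)^k\Big]\le1\quad\text{for all }k.$$

Letting $k\to\infty$ and then $a\to0$ gives $L(\zeta)\le L(T_s\zeta)$. The reverse inequality follows from $|T_s\zeta|\ge|\zeta|$. ■

We now let the size $\tau$ of the perturbation tend to zero. Let $p$ be uniformly distributed on a Euclidean box, and let $p\mapsto h_p\in\mathcal H_0$ be a fixed affine map. Let $Y'$ be a copy of $Y$. For each $\tau$, let $u$ be a random element of $\mathcal H$ with $\mathbb E\|u\|^2\le\tau$. The variables $p,u,Y,Y'$ are independent. For $\sigma\in\{0,\tau\}$, put

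$$\eta=\tau^{3/2},\qquad\zeta=h_p+u+\tau Y,$$

$$Z_\sigma=\zeta-\sigma h_p+\eta Y',\qquad B_\sigma=\sigma(u+\tau Y)+\eta Y'.$$

Observe that $Z_\sigma-B_\sigma=(1-\sigma)\zeta$.

**Lemma 2.3**

*Let $Z\mapsto\nu^Z$ be a Borel family of admissible measures indexed by $C(\mathcal X)$, and let $\Phi$ be a real Borel function on $C(\mathcal X)$. Both may depend on $\tau$, but not on $\sigma$. Suppose that, as $\tau\to0$,*

$$L(Z_\sigma-B_\sigma,\nu^{Z_\sigma})=\Phi(Z_\sigma)+o_{\mathbb P}(\tau)\quad\text{for }\sigma=0\text{ and }\sigma=\tau.\tag{8}$$

*Then $\Phi(Z_0)\to0$ in probability.*

**Proof:** Put $\mathcal E_\sigma(\xi,Z)=L(\xi,\nu^Z)-(1-\sigma)\Phi(Z)$. By homogeneity of $L$, the hypothesis reads $\mathcal E_\sigma(\zeta,Z_\sigma)=o_{\mathbb P}(\tau)$.

Use the transformation $T=T_\tau$ associated with $h=h_p$, and write $w=w(\zeta)$. Conditionally on $(p,u,Y')$, apply (5) with $S=\emptyset$ and $s=\rho=\tau$. The weight

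$$W(\zeta)=\exp\big(-2M_{h_p}(Y)-\|h_p\|^2/2\big)$$

is positive and does not depend on $\tau$. So events whose probabilities tend to zero keep this property when $\zeta$ is replaced by $T\zeta$. Since $T\zeta-\tau h_p=\zeta-\tau w$, this gives

$$\mathcal E_\tau\big(T\zeta,\ \zeta+\eta(Y'-w/\sqrt\tau)\big)=o_{\mathbb P}(\tau).$$

By lemma 2.1(i), $\|w\|/\sqrt\tau$ is bounded in probability. Conditionally on $(p,u,Y)$, the Cameron-Martin formula and the Schwarz inequality give, for every Borel set $E$,

$$\mathbb P(Y'\in E)\le e^{\|w\|^2/(2\tau)}\,\mathbb P(Y'-w/\sqrt\tau\in E)^{1/2}.$$

We may therefore remove the shift, and $\mathcal E_\tau(T\zeta,Z_0)=o_{\mathbb P}(\tau)$.

Finally, condition on $(p,u,Z_0)$. The measure $\nu^{Z_0}$ is then fixed, and $\zeta$ is distributed as a continuous function plus $\tau\eta(\tau^2+\eta^2)^{-1/2}Y$. Lemma 2.2 gives $L(T\zeta,\nu^{Z_0})=L(\zeta,\nu^{Z_0})$. Hence

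$$\tau\Phi(Z_0)=\mathcal E_\tau(T\zeta,Z_0)-\mathcal E_0(\zeta,Z_0)=o_{\mathbb P}(\tau).\qquad■$$

It remains to construct measures satisfying (8) with a non-negligible $\Phi$. We use the Fourier method for projections of measures (see [14]). From now on, $\lesssim$ hides constants independent of $\tau$. We write $B=B_\sigma$ and $R=u+\tau Y+\eta Y'$.

### 2.2. The three-dimensional case

**Proof of theorem 2.1, part 1 :** Assume (4) with $m=3$. By Appendix A, there is $F\in\mathcal H_0^3$ with $F(\mathcal X)\supset[0,1]^3$. Let $\nu$ be the image of Lebesgue measure on this cube under a Borel section of $F$. It is admissible because $F$ is $d$-Lipschitz. Take

$$p=(\theta,t)\in[-1,1]^3\times[-4,4],\qquad h_p=\theta\cdot F-t,$$

$$u=0,\qquad\nu^Z=\nu,\qquad\Phi=L(\cdot,\nu).$$

Local times at different levels form the density of the image measure. Plancherel's identity in $t$ therefore gives

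$$\int|\Phi(Z_\sigma-B)-\Phi(Z_\sigma)|^2dt\lesssim\int_{\mathbb R}\Big|\int e^{i\omega(1-\sigma)\theta\cdot F}e^{i\omega R}(e^{-i\omega B}-1)\,d\nu\Big|^2d\omega.$$

Integrate in $\theta$, using Plancherel's identity in $\mathbb R^3$ when $|\omega|\ge1$. Since $\mathbb EB(x)^2\lesssim\eta^2$, we get

$$\mathbb E|\Phi(Z_\sigma-B)-\Phi(Z_\sigma)|^2\lesssim\int\frac{\min(\omega^2\eta^2,1)}{(1+|\omega|)^3}d\omega\lesssim\tau^3\log(1/\tau).$$

Thus (8) holds. The same computation gives $\mathbb E\Phi(Z_0)^2\lesssim1$, whereas

$$\mathbb E\Phi(Z_0)=\tfrac18\,\mathbb E\,\nu\{|\theta\cdot F+R|\le4\}\longrightarrow\tfrac18.$$

So $\Phi(Z_0)$ does not tend to zero in probability, contrary to lemma 2.3. ■

### 2.3. The two-dimensional case

With two coordinates, the preceding computation only bounds the mean square error by $\tau^{3/2}$. We therefore adapt the measure to $Z$, using first passage points.

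**Proof of theorem 2.1, part 2 :** Assume (E), and (4) with $m=2$. By Appendix A, there are $f,g\in\mathcal H_0$ such that each fibre $\{g=y\}$, $y\in[0,1]$, contains a continuum whose image under $f$ contains $[-6,6]$. Take

$$p=(\theta,t)\in[-1,1]^2,\qquad h_p=f+\theta g-t,$$

$$\Lambda=\log(1/\tau),\qquad A=\tau^{-1}\Lambda^{-9},\qquad\delta=\tau^3,\qquad\varepsilon=\tau^5.$$

We shall prove (8) with $\Phi=1$.

*Step 1: the measures.* In each of these fibres, choose points $x_0,\dots,x_n$ and probability measures $\pi_1,\dots,\pi_n$ such that:

- $f(x_0)\le-6$, $f(x_n)\ge6$ and $d(x_{i-1},x_i)\le\varepsilon$;
- $\pi_i$ is carried by the points of the fibre within distance $\varepsilon$ of $x_i$;
- $\pi_i$ gives mass at most $2r/\varepsilon$ to every open ball of radius $r$.

The points can be taken in the continuum, by connectedness. For small $\tau$, the function $d(x_i,\cdot)$ takes all the values in $[0,\varepsilon]$ on the continuum, and lifting the uniform law gives $\pi_i$. For fixed $n$, the three conditions define a compact set of tuples $(y,(x_i),(\pi_i))$. The choices can thus be made Borel in $y$.

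Let $Z\in C(\mathcal X)$. For a level $a$ in $J_y=[Z(x_0),\max_iZ(x_i))$, let $i(a)$ be the first index with $Z(x_i)>a$, and put $z_a=x_{i(a)}$. Define

$$\nu^Z=\int_0^1dy\int_{J_y}\pi_{i(a)}\,da.$$

Since $g$ is $d$-Lipschitz, balls of radius $r$ have mass $\lesssim\|Z\|_\infty r^2/\varepsilon$. Thus $\nu^Z$ is admissible. It is unchanged when a function of $g$ is added to $Z$, so

$$\nu^{Z_\sigma}=\nu^{Z^\circ},\qquad\text{where }Z^\circ=(1-\sigma)f+R.$$

From now on, $J_y$, $i(a)$ and $z_a$ refer to $Z^\circ$. They do not depend on $p$. All the estimates below are uniform in $y$.

*Step 2: the perturbation.* By (E), there is a net $\Sigma$ of radius $O(\Lambda^{-1/\gamma})$ with at most $\tau^{-1/2}$ points. Take $u=\tau^{3/4}I_\Sigma Y''$, where $Y''$ is another independent copy of $Y$. Then $\mathbb E\|u\|^2=\tau^{3/2}|\Sigma|\le\tau$. We can write

$$R=\alpha U+\beta V,\qquad\beta^2=\tau^2+\eta^2,\qquad\alpha^2=\beta^2+\tau^{3/2},$$

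where $U$ and $V$ are independent and distributed as $I_\Sigma Y$ and $Y-I_\Sigma Y$. The standard deviation of $V$ is at most the radius of the net. Since $1/\gamma-1/2>9$, (3) gives

$$\big(\mathbb E\|\Theta\|_\infty^2\big)^{1/2}\lesssim A,\qquad\text{where }\Theta=U/\alpha+V/\beta.\tag{9}$$

Next, decompose $B=B'+B''$, with

$$B'=\sigma R+(1-\sigma)\frac{\eta^2}{\beta^2}(R-u),\qquad B''=(1-\sigma)\frac{\tau\eta}{\beta^2}(\tau Y'-\eta Y).$$

The covariance of $B'$ is $\lesssim\eta^2\tau^{1/2}K$. The process $B''$ is independent of $(R,u)$, and its covariance lies between $\eta^2K/4$ and $\eta^2K$.

We have $d^{1-\gamma/2}\le\varepsilon^{-\gamma/2}(d+\varepsilon)$ and $\varepsilon^{-\gamma/2}=o(\tau^{-1/4})$. By (3), the following bounds hold for all $x,x'$ on an event $\mathcal A$ which is independent of $p$ and whose probability tends to one:

$$\begin{gathered}\|R\|_\infty\le\tfrac12,\qquad\|B\|_\infty\le\eta\Lambda,\qquad|B'(x)-B'(x')|\le\eta\,(d(x,x')+\varepsilon),\\|R(x)-R(x')|+|B(x)-B(x')|\le d(x,x')+\varepsilon.\end{gathered}\tag{10}$$

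*Step 3: the first passage points move slowly.* We claim that

$$\mathbb E\iint_{(J_y\cap[-4,4])^2}\frac{d(z_a,z_{a'})^2}{(\delta+|a-a'|)^2}\,da\,da'\lesssim A\Lambda^2.\tag{11}$$

The argument is a Gaussian analogue of the isolation lemma [15]. Let $\kappa(a)\in[0,\infty]$ be the best constant such that

$$d(x_j,z_a)^2\le\kappa(a)\,(a-Z^\circ(x_j))\quad\text{for all }j<i(a).$$

Put $g_i(Z)=\big(Z(x_i)-\max_{j<i}Z(x_j)\big)_+$, so that $\sum_ig_i(Z)=\max_iZ(x_i)-Z(x_0)$. Let $0<\lambda\le1/A$, and write $\bar K(x)=K(x,x)$. The levels $a$ with $i(a)=i$ and $\kappa(a)\le1/\lambda$ form an interval of length

$$g_i\big(Z^\circ+\lambda d(\cdot,x_i)^2\big)=g_i\big(Z^\circ+\lambda\bar K-2\lambda K_{x_i}\big).$$

By the Cameron-Martin formula for $U$ and $V$, the expected length is

$$\mathbb E\Big[g_i(Z^\circ+\lambda\bar K)\exp\big(-2\lambda\Theta(x_i)-2\lambda^2\mathbb E\Theta(x_i)^2\big)\Big].$$

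The exponential is at least $1-2\lambda\|\Theta\|_\infty-2\lambda^2\mathbb E\|\Theta\|_\infty^2$. Sum over $i$, and use (9) together with $\mathbb E\|Z^\circ\|_\infty^2\lesssim1$. The total expected length is at least $\mathbb E|J_y|-C\lambda A$. Hence

$$\mathbb E\,\big|\{a\in J_y:\kappa(a)>1/\lambda\}\big|\lesssim\min(1,\lambda A).$$

This bound is trivially true for $\lambda>1/A$ as well.

If $a-r$ and $a$ belong to $J_y$, with $r>0$, then $d(z_{a-r},z_a)^2\le\min(C,r\kappa(a))$. Consequently,

$$\mathbb E\int d(z_{a-r},z_a)^2da\lesssim\int_0^C\min(1,Ar/s)\,ds\lesssim Ar\log(e+1/r).$$

Integration against $(\delta+r)^{-2}dr$ on $[0,8]$ proves (11).

*Step 4: the local time.* Fix a smooth function $0\le\psi\le1$, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Let $m_y$ be the image of $\int_{J_y}\psi(a)\pi_{i(a)}da$ under $Z^\circ-B$.

On $\mathcal A$, we have $J_y\supset[-4,4]$. Since $Z^\circ(x_{i(a)-1})\le a<Z^\circ(z_a)$, the bounds (10) also give

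$$Z^\circ-B=a-B(z_a)+O(\varepsilon)\quad\text{on the support of }\pi_{i(a)}.\tag{12}$$

As $|t-\theta y|\le2$, only levels with $\psi(a)=1$ contribute to $L(Z_\sigma-B,\nu^{Z_\sigma})$. This local time is thus the density at $(1-\sigma)t$ of the measure $\int_0^1m_y(\cdot-(1-\sigma)\theta y)\,dy$. If $m_y$ is replaced by $\psi(a)da$, that density equals $1$. Plancherel's identity in $t$ and then in $\theta$ gives, on $\mathcal A$,

$$\int|L(Z_\sigma-B,\nu^{Z_\sigma})-1|^2dp\lesssim\int_0^1dy\int_{\mathbb R}\frac{|\widehat m_y(\omega)-\widehat\psi(\omega)|^2}{1+|\omega|}d\omega.\tag{13}$$

Split the inner integral into $E_1+E_2+E_3$ at $|\omega|=1/\delta$ and $|\omega|=\tau^{-10}$.

For the low frequencies, the error $O(\varepsilon)$ in (12) changes $\widehat m_y$ by $O(\varepsilon|\omega|)$. Appendix C, with $b(a)=-B(z_a)$, gives on $\mathcal A$

$$E_1\lesssim\frac{\varepsilon^2}{\delta^2}+\eta^2\Lambda^2+\Lambda\iint_{[-4,4]^2}\frac{|B(z_a)-B(z_{a'})|^2}{(\delta+|a-a'|)^2}da\,da'.$$

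Bound the increments of $B'$ by (10), and those of $B''$ in conditional mean square given $(R,u)$. By (11),

$$\mathbb E[\mathbf 1_{\mathcal A}E_1]\lesssim\eta^2A\Lambda^3=\tau^2\Lambda^{-6}.$$

For the middle frequencies, observe that

$$H(\Omega)=\frac1\Omega\int e^{-\omega^2/(2\Omega^2)}|\widehat m_y|^2d\omega=\sqrt{2\pi}\iint e^{-\Omega^2(a-a')^2/2}m_y(da)m_y(da')$$

is non-increasing in $\Omega$. Splitting the first integral at $|\omega|=1/\delta$ gives $H(1/(\delta\Lambda))\lesssim\delta\Lambda+\Lambda E_1$. On a band $\Omega\le|\omega|\le2\Omega$, the integral of $|\widehat m_y|^2/|\omega|$ is $\lesssim H(\Omega)$. There are $O(\Lambda)$ such bands, so

$$E_2\lesssim\delta\Lambda^2+\Lambda^2E_1.$$

For the high frequencies, condition on $(R,u)$. The lower bound on the covariance of $B''$ and the bound on the $\pi_i$-mass of balls give

$$\mathbb E\Big[\Big|\int e^{i\omega(Z^\circ-B)}d\pi_i\Big|^2\ \Big|\ R,u\Big]\le\iint e^{-\omega^2\eta^2d^2/8}\,d\pi_i\,d\pi_i\lesssim\frac1{|\omega|\eta\varepsilon}.$$

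By convexity, the same bound holds for $\mathbb E|\widehat m_y(\omega)|^2$. Hence $\mathbb EE_3\lesssim\tau^{10}/(\eta\varepsilon)=\tau^{7/2}$.

The expectation of (13) on $\mathcal A$ is therefore $O(\tau^2\Lambda^{-4})$. This proves (8) with $\Phi=1$, contrary to lemma 2.3. ■

### 2.4. Back to the extended formula

**Proof of theorem 2.2 :** Let $S_0\subset D$ be finite. The residual process $Y^0=Y-I_{S_0}Y$ is continuous and has a strictly positive definite covariance outside $S_0$. It satisfies (E) whenever $Y$ does. If $I^0$ denotes its Kriging operator, then

$$I_{S_0\cup S}Y=I_{S_0}Y+I_S^0Y^0\qquad(S\cap S_0=\emptyset).$$

Apply theorem 2.1 to $Y^0$ on each closed rational subcube disjoint from $S_0$. Closed sets of dimension less than $q$ are nowhere dense, so each of the stable sets is meagre. There are countably many choices of $S_0$ and of the subcube. We can thus find a countable dense set $E\subset\mathcal X\setminus D$ avoiding all these stable sets.

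Since $I_SY(x)$ is continuous in the distinct design points, almost surely

$$\sup_{S_0\subset S\subset D,\ S\text{ finite}}|I_SY(x)|=+\infty\quad\text{for all }x\in E\text{ and all finite }S_0\subset D.$$

Fix such a path, and let $(x_j)$ visit each point of $E$ infinitely often. At stage $j$, add the first unused point in a fixed list of $D$. Then add finitely many points of $D$ which make the predictor at $x_j$ larger than $j$ in absolute value. This gives an enumeration $(s_n)$. With $S_n=\{s_1,\dots,s_n\}$, the set where $(I_{S_n}Y)_n$ is unbounded is a $G_\delta$ containing $E$.

For a finite measure $\mu$, the functions $\sqrt{\lambda_j}\phi_j$ are orthonormal eigenvectors of the operator $\int K_s\otimes K_s\,\mu(ds)$ on $\mathcal H$, with eigenvalues $\lambda_j$. If $\mu_n$ has support $S_n$, this operator has rank $n$, and the $n$-th partial sum of (1) is $I_{S_n}Y$. Because of the spectral gap, this partial sum, viewed in $C(\mathcal X)$, is continuous at $\mu_n$ for the total variation norm.

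We can therefore choose weights $a_n>0$ successively, decreasing so fast that for $\mu=\sum a_n\delta_{s_n}$ the $n$-th partial sum is uniformly within $1$ of $I_{S_n}Y$ for every $n$. Normalizing $\mu$ does not change the partial sums. ■

## 3. Illustration: the Brownian Sheet

In this section, $Y$ is the Brownian sheet on $(0,\infty)^q$, $q\ge2$. Its covariance $\prod_i(x_i\wedge x_i')$ is strictly positive definite and locally Lipschitz.

**Corollary 3.1**

*For every $x\in(0,\infty)^q$ and every neighbourhood $U$ of $x$, almost surely $\sup_{S\subset U}|I_SY(x)|=+\infty$, the supremum being over finite designs.*

**Proof:** Otherwise, $x$ is stable for designs in the box $\prod_i[a^{-2}x_i,a^2x_i]$, for some $a>1$. A coordinatewise dilation multiplies the sheet by a constant in law, and leaves the Kriging weights unchanged. Hence every point of $[a^{-1},a]^q$ is stable for designs in that cube. This contradicts theorem 2.1. ■

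The behaviour is different on a separation line of the quadrant, the case treated in [1] and by Dalang and Russo [16]. Take as parameter space a compact arc of such a line, away from the axes. Along the arc, the sheet has the law of $x_2\,b(x_1/x_2)$, where $b$ is a Brownian motion. The Kriging weights of Brownian motion are non-negative, with sum at most one. Therefore

$$|I_SY(x)|\le x_2\max_{x'\text{ in the arc}}\frac{|Y_{x'}|}{x_2'}$$

for every design in the arc. The whole arc is stable, so the bound in part 2 of theorem 2.1 is attained.

**Remark 2 :** For stationary fields, translations can replace dilations in the proof of corollary 3.1. Under the hypotheses of theorem 2.2, no interior point of the cube is then stable. This applies in every dimension $q\ge2$ to the Matérn and power exponential covariances and to their tensor products. □

## Appendix A. Dimension and kernel sections

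The first assertion below is a form of Nöbeling's projection theorem.

**Proposition A.1**

*Assume $1\in\mathcal H_0$. If $\dim\mathcal X\ge3$, some $F\in\mathcal H_0^3$ satisfies $F(\mathcal X)\supset[0,1]^3$. If $\dim\mathcal X\ge2$, there are $f,g\in\mathcal H_0$ such that each fibre $\{g=y\}$, $y\in[0,1]$, contains a continuum whose image under $f$ contains $[-6,6]$.*

**Proof:** The kernel sections at a countable dense set of points form a family $\mathcal F$ which separates points. Let $E$ be compact with $\dim E\ge m\ge1$. We claim that, for some $g\in\mathcal F$,

$$\dim(E\cap\{g=y\})\ge m-1\quad\text{for all }y\text{ in an interval}.$$

Otherwise, for each $g$, the levels whose fibres have dimension at most $m-2$ are dense. Finite intersections of the sets $\{a<g<b\}$, with $a$ and $b$ such levels, form a base of $E$. By the sum theorem, their boundaries have dimension at most $m-2$. The inductive characterization of dimension [10] then gives $\dim E\le m-1$, a contradiction.

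We deduce by induction that $F(E)$ contains a cube for some $F\in\mathcal F^m$. The case $m=1$ is the claim. For $m>1$, each fibre given by the claim is mapped onto a superset of a rational cube by some element of $\mathcal F^{m-1}$. For a fixed element and a fixed cube, the corresponding levels $y$ form a closed set. By Baire's theorem, one of these sets contains an interval.

For the second assertion, apply the claim with $m=2$. Each fibre obtained has dimension at least one, so it contains a non-degenerate continuum. Some $f\in\mathcal F$ covers a rational interval on this continuum. For a fixed $f$ and a fixed interval, the corresponding levels form a closed set, because Hausdorff limits of continua are continua. Baire's theorem applies again.

Affine changes of the functions give the stated normalizations. ■

## Appendix B. Local times and conditioning on zeros

We use the notation of lemma 2.2. The existence argument is Berman's Fourier criterion (see [17]).

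**Proposition B.1**

*If $1\in\mathcal H$ and $\nu$ is admissible, there exist $\Omega_0$ and $(\ell_\xi)$ with the properties stated in the proof of lemma 2.2, including (6) and (7).*

**Proof:** Let $\Omega_0$ be the Borel set of paths $\xi$ with the following property: as $\delta\to0$, the images of $\nu/\delta$ under $x\mapsto(x,\xi(x)/\delta)$ converge vaguely on $\mathcal X\times\mathbb R$ to $\ell_\xi\otimes\mathrm{Leb}$, for some finite non-atomic measure $\ell_\xi$. For such a path,

$$(2\delta)^{-1}\mathbf 1_{\{|\xi|<\delta\}}\nu\to\ell_\xi\quad\text{weakly},$$

and $\ell_\xi$ is carried by the closures of both $\{\xi>0\}$ and $\{\xi<0\}$.

We first show that $\mathbb P(\zeta\in\Omega_0)=1$. We have

$$\mathbb E\int\Big|\int e^{i\omega\zeta}d\nu\Big|^2d\omega\le\frac{\sqrt{2\pi}}\rho\iint d^{-1}\,d\nu\,d\nu<\infty.$$

So the image of $\nu$ under $\zeta$ is almost surely absolutely continuous. Apply Lebesgue's differentiation theorem to the images of $\varphi\nu$, for $\varphi$ in a countable dense subset of $C(\mathcal X)$ containing $1$. This gives the required convergence for $\zeta-t$, for almost every $t$. By Fatou's lemma,

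$$\mathbb E\int\ell_{\zeta-t}^{\otimes2}\{d<r\}\,dt\le\frac C\rho\iint_{d<r}d^{-1}\,d\nu\,d\nu\xrightarrow[r\to0]{}0.$$

The limits are thus non-atomic, and $\mathbb P(\zeta-t\in\Omega_0)=1$ for almost every $t$. Since $1\in\mathcal H$, the laws of the processes $\zeta-t$ are equivalent. Hence $\mathbb P(\zeta\in\Omega_0)=1$.

Let $0\le\chi\le1$ be continuous, with compact support in the set of distinct $k$-tuples. The variables $\zeta-I_S\zeta$ and $\zeta_{|S}$ are independent, and $p_S(a)$ is continuous in $(S,a)$. For every bounded Borel function $F$, it follows that

$$\int F\chi\,d\Pi=\lim_{\delta\to0}\mathbb E\int F(\zeta-I_S\zeta,S)\,\chi(S)\,\frac{\mathbf 1\{|\zeta|<\delta\text{ on }S\}}{(2\delta)^k}\,\nu^{\otimes k}(dS).\tag{B.1}$$

Wherever the integrand is non-zero, $\|I_S\zeta\|_\infty\le C_\chi\delta$.

If $F\ge0$ is bounded and continuous, the inner integral converges on $\Omega_0$ to $\int F(\zeta,S)\chi(S)\,\ell_\zeta^{\otimes k}(dS)$. Fatou's lemma, followed by $\chi\uparrow1$, proves (6).

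Now let $F$ be the indicator of a compact set $\mathcal K\subset\Omega_0$ on which $\nu\{|\xi|<r\}\le Mr$ for all $r>0$. If the inner integral in (B.1) is non-zero, then $\zeta$ is within $C_\chi\delta$ of $\mathcal K$. In that case,

$$\nu\{|\zeta|<\delta\}\le M(C_\chi+1)\delta.$$

The inner integral is therefore uniformly bounded. Its upper limit is at most $\mathbf 1_{\mathcal K}(\zeta)L(\zeta)^k$. The reverse Fatou lemma gives

$$\int\mathbf 1_{\mathcal K}\,\chi\,d\Pi\le\mathbb E\big[\mathbf 1_{\mathcal K}(\zeta)L(\zeta)^k\big].$$

Every path in $\Omega_0$ satisfies the bound $\nu\{|\xi|<r\}\le Mr$ for some $M$. Inner regularity and monotone convergence now give (7). ■

## Appendix C. An energy estimate

**Proposition C.1**

*Let $0\le\psi\le1$ be smooth and supported in $[-4,4]$. Let $b$ be bounded and measurable, and let $m$ be the image of $\psi(a)da$ under $a\mapsto a+b(a)$. For $0<\delta\le1/2$, with a constant depending only on $\psi$,*

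$$\int_{|\omega|\le1/\delta}\frac{|\widehat m-\widehat\psi|^2}{1+|\omega|}d\omega\lesssim\|b\|_\infty^2+\log(1/\delta)\iint_{[-4,4]^2}\frac{|b(a)-b(a')|^2}{(\delta+|a-a'|)^2}da\,da'.$$

**Proof:** Put $k(a)=\int_\delta^1r^{-1}e^{-a^2/(2r^2)}dr$. Its Fourier transform is positive, and is $\gtrsim(1+|\omega|)^{-1}$ for $|\omega|\le1/\delta$. Up to a constant, the left side is thus bounded by the energy

$$\iint\psi(a)\psi(a')\Big[k\big(a-a'+b(a)-b(a')\big)-2k\big(a-a'+b(a)\big)+k(a-a')\Big]da\,da'.$$

We have $0\le k\le\log(1/\delta)$ and $|k^{(j)}(a)|\lesssim(\delta+|a|)^{-j}$ for $j=1,2$. Hence

$$|k(a+c)-k(a)-ck'(a)|\lesssim\log(1/\delta)\,\frac{c^2}{(\delta+|a|)^2}.$$

This follows from Taylor's formula if $|c|\le(\delta+|a|)/2$, and from the bounds on $k$ and $k'$ otherwise.

Let $P=k*\psi$. The first term of the energy equals $\int\psi P+2\int\psi bP'$, up to the double integral term in the statement. Since $\|P''\|_\infty\le\|k\|_1\|\psi''\|_\infty\lesssim1$, the second term equals $-2\int\psi P-2\int\psi bP'+O(\|b\|_\infty^2)$. The third term equals $\int\psi P$. The main terms cancel. ■

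## References

[1] X. Bay and B. Gauthier. Extended Formula for Kriging Interpolation. Preprint, École des Mines de Saint-Étienne.

[2] S. J. Yakowitz and F. Szidarovszky. A comparison of kriging with nonparametric regression methods. *J. Multivariate Anal.*, 16:21–53, 1985.

[3] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.

[4] T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. arXiv:0909.0033, 2009.

[5] T. Ehring, M.-P. Vogel and B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.

[6] T. LaGatta. Continuous disintegrations of Gaussian processes. arXiv:1003.0975, 2010.

[7] J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.*, 7:609–615, 1956.

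[8] R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete*, 61:355–368, 1982.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[10] R. Engelking. *Dimension Theory.* North-Holland, 1978.

[11] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[12] X. Bay, L. Grammont and H. Maatouk. Generalization of the Kimeldorf-Wahba correspondence for constrained interpolation. *Electron. J. Stat.*, 10:1580–1595, 2016.

[13] A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space.* Springer, 2000.

[14] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102:193–251, 2000.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

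[16] R. C. Dalang and F. Russo. A prediction problem for the Brownian sheet. *J. Multivariate Anal.*, 26:16–47, 1988.

[17] D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.*, 8:1–67, 1980.
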